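\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{tabularx,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\cs}{c^{\star}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\DeclareMathOperator{\mg}{mg}
\DeclareMathOperator{\Moves}{Moves}
\DeclareMathOperator{\code}{code}
\newcommand{\heading}[1]{\smallskip\textit{#1.}}
\newcommand{\prob}[3]{\begin{center}\fbox{\begin{minipage}{.95\linewidth}
\begin{tabularx}{\linewidth}{lX}\multicolumn{2}{l}{#1}\\
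\textbf{Input:}&#2\\ \textbf{Find:}&#3\end{tabularx}\end{minipage}}\end{center}}

\title{Two Quantifiers and Many Types of People:\\
Double-Exponential Bounds for Dodgson and Young Swap Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knop, Kouteck\'y and Mnich showed that Presburger sentences with two quantifier blocks and unary numbers are fixed-parameter tractable in their dimension and length.
They deduced an algorithm for uniform-cost \textsc{Swap Bribery} under the Dodgson and Young rules that is triple-exponential in the number $|C|$ of candidates.

We extend their theorem to formulas that also quantify over the moves of a society with arbitrarily many types of people.
Constants and costs may be binary.
The move variables do not count towards the dimension, provided that their largest coefficient is a parameter; this proviso is necessary unless $\mathsf{P}=\NP$.
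When all coefficients are small, we remove the universal quantifier by short optimality certificates.
This solves \textsc{Swap Bribery} with individual costs and binary voter multiplicities in time $2^{2^{O(|C|)}}L^{O(1)}$ for the Young rule and $2^{2^{O(|C|\log|C|)}}L^{O(1)}$ for the Dodgson rule, where $L$ is the input length.

We also prove that both problems are \NP-hard with unit costs and logarithmically many candidates.
Under the Exponential Time Hypothesis, the top exponent is therefore optimal up to a constant factor for Young, and up to a factor $O(\log|C|)$ for Dodgson.
\end{abstract}

\section{Introduction}
A bribery problem asks for the cheapest change of votes that makes a designated candidate win.
In $\RR$-\textsc{Swap Bribery}~\cite{EFS09}, each voter charges a price for exchanging two adjacent candidates in their preference order, and the winners are determined by a voting rule~$\RR$.
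Elections often have few candidates and many voters.
One therefore looks for fixed-parameter algorithms, with run time $f(|C|)\cdot L^{O(1)}$ on inputs of length $L$ with candidate set $C$, and then for the best possible function~$f$.
For scoring protocols, Copeland, Maximin and Bucklin, a single-exponential $f$ is known even when all voters have different prices~\cite{KKM20}.

The rules of Dodgson and Young are harder to handle~\cite{FHH09}.
They elect the candidates who are closest to being a Condorcet winner.
The briber must thus ensure that \emph{some} small modification works for the designated candidate and that \emph{no} smaller one works for a rival.
Knop, Kouteck\'y and Mnich~\cite{KKM18} expressed this in Presburger Arithmetic (PA).
Their main theorem decides PA sentences with two quantifier blocks in time $f(\text{dimension},\text{length})\cdot(\alpha\beta)^{O(1)}$, where $\alpha$ bounds the coefficients and $\beta$ bounds the constants and the range of the variables.
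It gave the first fixed-parameter algorithms for Dodgson- and Young-\textsc{Swap Bribery}.

\subsection{The challenge}
The framework of~\cite{KKM18} sorts people into types and describes a manipulation as a move between types.
It handles two quantifiers when there are few types, and many types when there is no quantifier.
It does not handle both at once, because a quantified move has at least one variable for each type.

The resulting algorithms for Dodgson and Young need all voters to share one cost function, are triple-exponential in $|C|$, and are polynomial in the number of voters rather than in its logarithm.
The three closing questions of~\cite{KKM18} concern these limits.
Can costs be individual?
Can the run time be improved, and is there a double-exponential lower bound?
Can the election be given succinctly, with multiplicities in binary?

\subsection{Our contributions}
We study \textsc{Minimum Move}, the problem of finding a cheapest move after which a winning condition holds.
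Our winning conditions start with existential integer variables, followed by a Boolean combination of $k$ \emph{blocks}.
A block quantifies over one further move and over ordinary integer variables, and it tests a Boolean combination of $r$ linear inequalities.
Each block may be existential or universal.

\begin{theorem}[informal]\label{thm:informal}
Let the number of types be arbitrary, and let the society, the costs and the constants be given in binary.
Let $\Delta$ bound the coefficients of the move variables in the winning condition.
\begin{enumerate}[label=(\alph*)]
\item \textsc{Minimum Move} is fixed-parameter tractable in $k$, $r$, $\Delta$ and the number of ordinary variables, if the ordinary variables quantified inside the blocks have unary coefficients.
\item If $\Delta$ bounds all coefficients, it can be solved in time $2^{k^{O(1)}(2r\Delta)^{O(r)}}L^{O(1)}$, for any number of variables.
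\end{enumerate}
\end{theorem}

The main theorem of~\cite{KKM18} is the case of (a) with no moves, bounded variables and unary constants.
Part (b), in the sharper form of Theorem~\ref{thm:main}, yields our algorithms for bribery.

\begin{theorem}\label{thm:upper}
$\RR$-\textsc{Swap Bribery} with individual costs and binary multiplicities can be solved in time $2^{2^{O(|C|)}}L^{O(1)}$ for the Young rule and in time $2^{2^{O(|C|\log|C|)}}L^{O(1)}$ for the Dodgson rule.
\end{theorem}

Two exponentials are needed even in the most restricted cost model.

\begin{theorem}\label{thm:lower}
For the Dodgson rule and for the Young rule, $\RR$-\textsc{Swap Bribery} is \NP-hard even if every swap costs $1$, the voters $V$ are listed one by one, and $|C|=O(\log|V|)$.
Unless the Exponential Time Hypothesis (ETH) fails, neither problem can be solved in time $2^{2^{o(|C|)}}|V|^{O(1)}$.
\end{theorem}

\subsection{Interpretation of results}
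Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the three questions above for both rules.
Under ETH, the best parameter dependence for Young is $2^{2^{\Theta(|C|)}}$.
This is subexponential in the number $|C|!$ of preference orders, and it is the same for unit costs and for individual costs.
For Dodgson our bounds do not quite meet: a factor $\log|C|$ remains in the top exponent.
Winners under both rules can be found in single-exponential time~\cite{KKM20}, so the second exponential arises from the alternation between the briber and the rivals.

The role of $\Delta$ in Theorem~\ref{thm:informal} is also forced (Proposition~\ref{prop:delta}).
With unary coefficients on the move variables, \textsc{Minimum Move} is \NP-hard for $k=1$ and $r=10$.
Under ETH, a dependence $2^{\Delta^{\Omega(r)}}$ is necessary.

\subsection{Related work}
The closest later result is due to Kouteck\'y and Talmon~\cite{KT21}.
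They show that convex minimization over a PA formula of any quantifier depth is fixed-parameter tractable in the length and the largest coefficient, with binary constants.
The cost of reaching a given society extends to a convex function.
Hence their theorem can be used to derive the mere fixed-parameter tractability in Theorem~\ref{thm:upper}.
It states no explicit parameter dependence, and its parameter includes the number of types in the formula.
What is new in Theorem~\ref{thm:upper} is the run time.

Haase et al.~\cite{HKMMZ24} eliminate one quantifier block in time exponential in the size of the formula.
Bach et al.~\cite{BERW24} decide convex $\forall\exists$ statements with few constraints in pseudopolynomial time.
In our setting both the size and the number of constraints grow with the number of types.
The recent algorithms for 4-block integer programs~\cite{JOW26,KLL26} allow many variables, but these programs have no universal quantifier.
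Fitzsimmons et al.~\cite{FHHN19} prove that several control problems for Dodgson and Young are $\Sigma_2^p$-complete when $|C|$ is unrestricted.
We know of no earlier double-exponential lower bound for bribery under these rules.

Several of our ideas have earlier sources.
Certifying optimality by the absence of short improvements goes back to Graver~\cite{Gra75}.
Kannan~\cite{Kan90} connected test sets with $\forall\exists$ sentences, and Bredereck et al.~\cite{BKKN19} used short improvements to express Pareto efficiency in an integer program.
Our addition is a certificate whose size does not depend on the number of types.
Part (a) combines the structure theorem of Eisenbrand and Shmonin~\cite{ES08} with a mixed-integer relaxation in the style of~\cite{BFNST20}.
Double-exponential lower bounds from logarithmic encodings appear, for example, in~\cite{CPP16}, and we pad elections by McGarvey's method~\cite{McG53}.

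\section{Preliminaries}
We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$.
Vectors are bold, and $\ve1$ is the all-ones vector.
All functions named $f$ are computable.
ETH implies that 3-SAT with $N$ variables and \textsc{Vertex Cover} with $N$ vertices have no $2^{o(N)}$-time algorithms~\cite{IPZ01}.

\heading{Elections and swaps}
An election $(C,V)$ has $|C|\ge2$ candidates, and each voter has a linear order on $C$.
We write orders as sequences, from best to worst.
The \emph{margin} $\mg(a,b)$ is the number of voters who rank $a$ above $b$, minus the number who rank $b$ above $a$.
A \emph{swap} exchanges two adjacent candidates in one vote; it \emph{lifts} one of them and \emph{lowers} the other.
A set of swaps is \emph{admissible} if its members can be performed one after another.

\heading{Voting rules}
A \emph{Condorcet winner} has a positive margin against every other candidate.
The \emph{Dodgson score} of $c$ is the least number of swaps that make $c$ a Condorcet winner.
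The \emph{Young score} is the least number of voter deletions that do so, or $\infty$ if this is impossible.
Under either rule, all candidates of minimum finite score win.
Some score is finite whenever $V\neq\emptyset$.

\prob{$\RR$-\textsc{Swap Bribery}}
{Candidates $C$, a candidate $\cs\in C$, and groups of voters. Each group has an order, a multiplicity and swap costs $C\times C\to\Z$. Numbers are in binary.}
{A cheapest admissible set of swaps after which $\cs$ is a winner under $\RR$. Members of a group may be bribed differently.}

\heading{Integer programming}
We use three known tools.
The first is the argument behind the bounds of~\cite{EW19,EHK18}.

\begin{lemma}\label{lem:steinitz}
A list of vectors from $[-2\Delta,2\Delta]^r$ with sum $\ve0$ can be split into sublists with sum $\ve0$, each of length at most $g=(4r\Delta+1)^r$.
\end{lemma}
\begin{proof}
The Steinitz lemma~\cite{GS80} states that vectors in $\mathbb R^r$ of norm at most $\delta$ and with sum $\ve0$ can be ordered so that all partial sums have norm at most $r\delta$.
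Here the partial sums then take at most $g$ values.
If the list is longer than $g$, two of the first $g+1$ partial sums coincide.
Remove the vectors between them and repeat.
\end{proof}

\begin{proposition}[Eisenbrand, Hunkenschr\"oder and Klein~\cite{EHK18}]\label{prop:nfold}
Consider an integer program with a linear objective and finite bounds, whose variables are partitioned into \emph{bricks}.
Suppose that its constraints are $R$ global equations and one equation within each brick, all with coefficients in $[-\Delta,\Delta]$.
Then it can be solved in time $(2R\Delta)^{O(R^2)}$ times a polynomial in its binary length.
\end{proposition}

\begin{proposition}[{Eisenbrand and Shmonin~\cite[Theorem 4.1]{ES08}}]\label{prop:es}
Let $H$ be a rational matrix of full column rank $d$ such that the polyhedra $P_{\ve b}=\{\ve y:H\ve y\le\ve b\}$ have finite lattice width.
Let $Q$ be a rational polyhedron with $P_{\ve b}\ne\emptyset$ for all $\ve b\in Q$.
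In time polynomial for fixed $d$, one can compute a partition of $Q$ into sets $Q_i$, unimodular maps $U_{ij}$ and affine maps $T_{ij}$, $j\in[k_i]$, with the following properties.
\begin{itemize}
\item $Q_i=\{\ve b:(\ve b,\ve z)\in Q_i'\text{ for some }\ve z\in\Z^{l_i}\}$, where $Q_i'$ is given by weak and strict rational linear inequalities.
\item For $\ve b\in Q_i$, the polyhedron $P_{\ve b}$ has an integer point if and only if it contains $U_{ij}\lceil T_{ij}\ve b\rceil$ for some~$j$.
\item The numbers $k_i$ and $l_i$ are bounded by a function of $d$.
\end{itemize}
\end{proposition}

The sets $Q_i$ are integer projections of polyhedra.
We do not use the stronger statement with polyhedral pieces, which Nguyen and Pak refuted~\cite{NP17}.

\section{Quantifying Over Moves in Societies}
Let $[\tau]$ be the set of types.
We use the societies and moves of~\cite{KKM18}, but send every person directly to their final type.
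A person who keeps their type uses a loop.

\begin{definition}
A \emph{society} is a vector $\ve s\in\N^\tau$.
A \emph{move graph} is a set $E\subseteq[\tau]^2$ in which every type has an outgoing arc.
The set $\Moves(E,\ve s)$ consists of all $\ve m\in\N^E$ with $\sum_jm_{ij}=s_i$ for each $i$.
The move $\ve m$ leads to the society $\ve s^{\ve m}$ with entries $s^{\ve m}_j=\sum_im_{ij}$.
\end{definition}

\subsection{Winning Conditions}
\begin{definition}
A \emph{block} is a formula
\[
\Theta(\ve s,\ve x)\;\equiv\;\exists\,\ve m\in\Moves(E,\ve s)\ \exists\,\ve y:\ \Phi(\ve m,\ve x,\ve y),
\]
where $\Phi$ is a Boolean combination of the $r$ rows of $A\ve m+B\ve x+D\ve y\le\ve b$, and all data and variables are integral.
A \emph{two-quantifier winning condition} is a formula
\[
\Psi(\ve s)\;\equiv\;\exists\,\ve x:\ \Xi\big(\Theta_1(\ve s,\ve x),\dots,\Theta_k(\ve s,\ve x)\big),
\]
where $\Xi$ is a Boolean formula and each block has its own $E,A,B,D,\ve b$ and $\Phi$.
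The entries of $\ve x$ and of the vectors $\ve y$ are the \emph{ordinary variables}.
\end{definition}

A negated block is universally quantified.
The constraints defining $\Moves(E,\ve s)$ are not counted in $r$.

\begin{definition}
The \emph{menu} of type $i$ in a block is the set of columns of $A$ that belong to arcs leaving $i$.
\end{definition}

Thus $A\ve m$ is the total obtained when every person picks one vector from their menu.
We let $\mu$ be the largest number of distinct menus in a block, and $n$ the total number of ordinary variables.
The integers $\Delta\ge1$ and $\alpha\ge1$ bound the absolute values of the entries of the matrices $A$ and $D$, respectively.

\begin{example*}
A PA sentence $\exists\ve x\forall\ve y:\Phi$ is a winning condition with one negated block and $A=0$.
Sentences of the form $\forall\exists$ are decided through their negations.
For another example, consider a quantifier-free condition with $r$ inequalities.
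The requirement that it survive every adversary move within a given budget, as in \textsc{Robust Move}~\cite{KKM18}, is one negated block with $r+1$ inequalities.
\end{example*}

\subsection{The Optimization Problem}
\prob{\textsc{Minimum Move}}
{A society $\ve s$, a move graph $E_0$, costs $\ve p\in\Z^{E_0}$, and a two-quantifier winning condition $\Psi$. Numbers are in binary.}
{A move $\ve m\in\Moves(E_0,\ve s)$ that minimizes $\ve p^{\intercal}\ve m$ subject to $\Psi(\ve s^{\ve m})$.}

We first remove the Boolean structure.
A \emph{system} is a block in which $\Phi$ is the conjunction of all $r$ rows.
A \emph{basic condition} says that, for some $\ve x$, certain \emph{positive} systems hold and certain \emph{negative} systems fail.

\begin{lemma}\label{lem:basic}
The condition $\Psi$ is a disjunction of at most $(2^r+1)^k$ basic conditions, each with at most $k2^r$ systems.
The bounds $\Delta$, $\alpha$ and $\mu$ are preserved.
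\end{lemma}
\begin{proof}
For each truth assignment to the rows of a block that satisfies $\Phi$, replace every false row $\ell\le b$ by $-\ell\le-b-1$.
This writes the block as a disjunction of at most $2^r$ systems.
Changing the signs of rows preserves the three bounds.
Now choose a truth assignment to the blocks that satisfies $\Xi$.
Take one system of each true block as positive, and all systems of the false blocks as negative.
\end{proof}

It therefore suffices to solve \textsc{Minimum Move} for each basic condition and to keep the best answer.

\section{Two Quantifiers With Many Types}
Throughout this section, put
\[
\nu=(4\Delta+1)^r,\qquad g=(4r\Delta+1)^r,\qquad K=\nu\cdot\min\{\mu,g\}.
\]
The difficulty is to express that a negative system fails.
We give one way to do so for small coefficients and one for large coefficients, and then prove Theorem~\ref{thm:informal}.

\heading{Failure as optimality}
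Fix a system in which the entries of $D$ are also bounded by $\Delta$.
Let $W$ be the set consisting of the columns of $D$, their negatives and the unit vectors.
Then $|W|\le\nu$.
A \emph{configuration} for $(\ve s,\ve x)$ gives each person $v$ of $\ve s$ a vector $\ve a_v$ from their menu, and fixes $\ve z\in\N^W$ and $t\in\N$, such that
\begin{equation}\label{eq:conf}
\sum_v\ve a_v+\sum_{\ve w\in W}z_{\ve w}\ve w-t\,\ve1+B\ve x=\ve b .
\end{equation}
Configurations always exist, since we may take $t$ large and use the unit vectors as slack.
The system holds if and only if some configuration has $t=0$.
Call a configuration \emph{optimal} if it has the smallest $t$ among those for $(\ve s,\ve x)$.
Then the system fails if and only if there is an optimal configuration with $t\ge1$.

The \emph{state} of a person is the pair $(M,\ve a)$ of their menu and their current vector.
The \emph{exchanges} of this state, and of this person, are the vectors $\ve a'-\ve a$ with $\ve a'\in M\setminus\{\ve a\}$.
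They lie in the box $[-2\Delta,2\Delta]^r$, which has $\nu$ points.
The number of states can be exponential in $\nu$, so we cannot afford to record which of them occur.
However, an exchange that is open to $g$ people may be treated as unlimited, and few people have any other exchange.

\begin{definition}
A \emph{certificate} consists of a set $X\subseteq[-2\Delta,2\Delta]^r$, a set $\mathcal S$ of at most $K$ states, and numbers $\hat n_\xi$ ($\xi\in\mathcal S$), $\hat z_{\ve w}$ ($\ve w\in W$) and $\hat t$ in $[0,g]$.
A configuration \emph{obeys} it if
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item every person has their state in $\mathcal S$ or all their exchanges in $X$;
\item for each $\xi\in\mathcal S$, at most $\hat n_\xi$ people are in state $\xi$;
\item $z_{\ve w}\le\hat z_{\ve w}$ whenever $\hat z_{\ve w}<g$, and $t\le\hat t$ if $\hat t<g$.
\end{enumerate}
An \emph{improvement} for the certificate is a list of at most $g$ vectors with sum $\ve0$, made up of
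\begin{itemize}
\item at most $\hat n_\xi$ exchanges of $\xi$ for each $\xi\in\mathcal S$, repetitions allowed,
\item any number of vectors from $X$ and from $W$, repetitions allowed,
\item at most $\hat z_{\ve w}$ copies of $-\ve w$ for each $\ve w\in W$, and
\item at least one and at most $\hat t$ copies of $\ve1$.
\end{itemize}
The certificate is \emph{valid} if it has no improvement.
\end{definition}

Validity depends on neither $\ve s$ nor $\ve x$.

\begin{lemma}\label{lem:cert}
A configuration is optimal if and only if it obeys a valid certificate.
The valid certificates can be listed in time $2^{O(K^3)}L^{O(1)}$.
\end{lemma}
\begin{proof}
Suppose that a configuration obeys a certificate, and that another configuration has values $\ve z'$ and $t'<t$.
Subtract the two instances of~\eqref{eq:conf}.
We get a list with sum $\ve0$ that consists of one exchange for each person whose vector differs, $|z'_{\ve w}-z_{\ve w}|$ copies of $\ve w$ or of $-\ve w$ for each $\ve w$, and $t-t'$ copies of $\ve1$.
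By Lemma~\ref{lem:steinitz}, one of these last copies lies in a sublist with sum $\ve0$ and length at most $g$.
In this sublist, the exchanges respect the limits of an improvement by (O1) and (O2).
By (O3), it has at most $\min\{z_{\ve w},g\}\le\hat z_{\ve w}$ of the copies of $-\ve w$, and at most $\min\{t,g\}\le\hat t$ of the copies of $\ve1$.
So the certificate is not valid.

Conversely, take an optimal configuration.
Let $X$ be the set of vectors that are exchanges of at least $g$ people.
Let $\mathcal S$ be the set of states of those people who have an exchange outside $X$.
There are at most $\nu g$ such people and at most $\nu\mu$ states in all, so $|\mathcal S|\le K$.
Let $\hat n_\xi$ be the number of people in state $\xi\in\mathcal S$; it is less than $g$, because these people share an exchange outside $X$.
Put $\hat z_{\ve w}=\min\{z_{\ve w},g\}$ and $\hat t=\min\{t,g\}$.
The configuration obeys this certificate.

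Suppose that the certificate has an improvement.
First assign its exchanges of the states $\xi\in\mathcal S$ to distinct people in those states.
Then assign its vectors from $X$ one at a time.
At each step fewer than $g$ people are in use and at least $g$ have the required exchange, so we can pick an unused person.
Perform all these exchanges.
Increase $z_{\ve w}$ once for each vector $\ve w$ taken from $W$, decrease it once for each copy of $-\ve w$, and decrease $t$ once for each copy of $\ve1$.
Equation~\eqref{eq:conf} still holds, $\ve z$ and $t$ remain non-negative, and $t$ has dropped.
This contradicts optimality.

Finally, $g\le r^r\nu\le2^{2\nu}$, and there are at most $\nu2^\nu$ states.
Hence a certificate is described by $O(K\nu)$ bits.
An improvement is described by $O(K\nu)$ multiplicities in $[0,g]$, that is, by $O(K\nu^2)$ bits.
As $\nu\le K$, exhaustive search takes the stated time.
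\end{proof}

\heading{Large coefficients}
For part (a) we use the following consequence of Proposition~\ref{prop:es}.
It is implicit in the proof of~\cite[Theorem 4.2]{ES08}.

\begin{lemma}\label{lem:pieces}
Let $H$ be an integer matrix with at most $d$ rows and columns and with entries in $[-\gamma,\gamma]$, $\gamma\ge1$.
In time $(2+\log\gamma)^{f(d)}$ one can write the set of integer vectors $\ve b$ for which $H\ve y\le\ve b$ has no integer solution as a union of \emph{pieces}.
Each piece is defined by linear inequalities in $\ve b$ and at most $f(d)$ existential integer variables.
\end{lemma}
\begin{proof}
Write $\ve y$ as a difference of non-negative vectors and add a variable $y_0$ with $0\le y_0\le0$.
This ensures full column rank and finite lattice width, and only appends zeros to $\ve b$.
Compute $Q=\{\ve b:P_{\ve b}\ne\emptyset\}$ by Fourier--Motzkin elimination and apply Proposition~\ref{prop:es}.
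There is no integer solution if and only if $\ve b$ violates an inequality of $Q$, or $\ve b$ lies in some $Q_i$ and each point $U_{ij}\lceil T_{ij}\ve b\rceil$ violates a row.
Make one piece for each inequality of $Q$, and one for each choice of $i$ and of the violated rows.
Express $\ve z_j=\lceil T_{ij}\ve b\rceil$ by $T_{ij}\ve b\le\ve z_j<T_{ij}\ve b+\ve1$.
All variables are integral, so strict inequalities can be made weak after clearing denominators.
The time bound holds because $H$ has $O(d^2(2+\log\gamma))$ bits.
\end{proof}

\begin{theorem}[formal version of Theorem~\ref{thm:informal}]\label{thm:main}
\textsc{Minimum Move} with a two-quantifier winning condition can be solved
\begin{enumerate}[label=(\alph*)]
\item in time $f(k,r,n,\Delta)\cdot(\alpha L)^{O(1)}$;
\item in time $2^{(kK)^{O(1)}}L^{O(1)}$, if the entries of all matrices $B$ and $D$ also lie in $[-\Delta,\Delta]$.
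\end{enumerate}
Here $K=(4\Delta+1)^r\cdot\min\{\mu,(4r\Delta+1)^r\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, we may fix a basic condition with $k'\le k2^r$ systems.

\heading{Part (a)}
Below, ``bounded'' means bounded by a function of $k,r,n,\Delta$.
Put two types into the same class if they have the same menu in every system.
There are at most $2^{\nu k'}$ classes.
Let the integer variable $h_J$ count the people in class $J$ after the move along $E_0$.

In each system, replace the quantified move by variables $u_{J,\ve a}\in\N$, one for each class $J$ and each $\ve a$ in its menu.
Require $\sum_{\ve a}u_{J,\ve a}=h_J$ and replace $A\ve m$ by $\sum_{J,\ve a}u_{J,\ve a}\ve a$.
This is equivalent, because all people in a class have the same choices.
The system now asks for an integer solution of $H\ve y'\le\ve b'(\ve x,\ve h)$.
Here $\ve b'$ is an integral affine map, and $H$ has bounded dimensions and entries of absolute value at most $\gamma=\max\{\alpha,\Delta\}$.
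The matrix $B$ and the constants occur only in $\ve b'$.

Apply Lemma~\ref{lem:pieces} to the negative systems, and try every choice of one piece for each of them.
The number of choices and the sizes of the pieces are at most $(2+\log\gamma)^{e}$ for a bounded $e$.
This is at most a bounded multiple of $\alpha$.

For each choice, we must minimize $\ve p^\intercal\ve m$ subject to
\begin{equation}\label{eq:transport}
\ve m\ge\ve0,\qquad\sum_jm_{ij}=s_i\ \text{ for each type }i,\qquad\sum_{j\in J}\sum_im_{ij}=h_J\ \text{ for each class }J,
\end{equation}
and to the inequalities of the positive systems and of the chosen pieces.
These inequalities involve a bounded number of integer variables and do not involve $\ve m$.
For integral $\ve h$, the constraints~\eqref{eq:transport} form a transportation problem.
So we may let $\ve m$ be real without changing the optimum, and recover an integral $\ve m$ afterwards.
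Mixed-integer programming is fixed-parameter tractable in the number of integer variables~\cite{Len83}, which proves (a).

\heading{Part (b)}
Try every choice of one valid certificate for each negative system.
Since $k'\le kK$, Lemma~\ref{lem:cert} lists these choices in time $2^{(kK)^{O(1)}}L^{O(1)}$.
Fix one of them.

A \emph{plan} for type $i$ consists of an arc $(i,j)\in E_0$ and, for each system, a vector from the menu of $j$.
We admit a plan only if the state that it produces in each negative system satisfies (O1).
A type has at most $\tau\nu^{k'}$ plans.
Build the following integer program.
\begin{itemize}
\item For each type $i$ there is a brick of variables $u_{i,\pi}\ge0$, one for each plan $\pi$, with the equation $\sum_\pi u_{i,\pi}=s_i$. A plan costs as much as its arc.
\item One more brick, with the equation $0=0$, holds $\ve x$, the variables $\ve z$ and $t$ of all systems, and slack variables for (O2). All of these except $\ve x$ are non-negative.
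\item The global equations are~\eqref{eq:conf} for each system and (O2) for each negative system. Both are linear in the variables $u_{i,\pi}$.
\item Positive systems have the bound $t=0$. Negative systems have the bounds $t\ge1$ and (O3).
\end{itemize}

A solution assigns a plan to every person.
It thus gives a move $\ve m$ of the same cost, a vector $\ve x$, and a configuration for $(\ve s^{\ve m},\ve x)$ in every system.
The positive systems hold, because $t=0$.
In a negative system the configuration is optimal by Lemma~\ref{lem:cert} and has $t\ge1$, so the system fails.

Conversely, let $\ve m$ and $\ve x$ satisfy the basic condition, and take an optimal configuration in every system.
By Lemma~\ref{lem:cert}, those of the negative systems obey valid certificates.
For this choice of certificates, counting the people who follow each plan gives a solution of cost $\ve p^\intercal\ve m$.

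The objective involves only the variables $u_{i,\pi}\le s_i$.
A feasible integer system has a solution of polynomial bit length~\cite[Section 17.1]{Sch86}, so we can put finite bounds on the other variables without changing the optimum.
There are at most $k'(r+K)\le2kK^2$ global equations, and all coefficients are at most $\Delta\le K$ in absolute value.
The program has length $2^{(kK)^{O(1)}}L^{O(1)}$, so Proposition~\ref{prop:nfold} solves it in the claimed time.
\end{proof}

\subsection{Application: Dodgson and Young Bribery With Individual Costs}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Create one type for each group of voters, one for each of the $|C|!$ orders, and one type \emph{absent}.
Initially every voter has the type of their group.
The graph $E_0$ joins each group to each order.
The cost of such an arc is that of a cheapest admissible set of swaps producing the order, which is found by trying $2^{|C|^{O(1)}}$ sequences.
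The other types have loops of cost $0$.

\heading{The winning condition}
For each candidate $c$ we define a move graph $E_c$ with arc lengths $\ell_{ij}$.
For Young, every order has a loop of length $0$ and an arc of length $1$ to \emph{absent}.
For Dodgson, every order has an arc of length $\ell$ to the order obtained by lifting $c$ by $\ell$ positions, for each possible $\ell\ge0$.
All other types have only a loop of length $0$.

Lifting $c$ is enough to attain its Dodgson score.
Indeed, suppose that the highest candidate overtaken by $c$ in some vote is $a$, and that $a$ stood $\ell$ positions above $c$.
Then $a$ was swapped with $c$, and each candidate between them was swapped with $a$ or with $c$.
So the vote underwent at least $\ell$ swaps, and lifting $c$ by $\ell$ positions serves $c$ at least as well.

Let $\varepsilon_j(c,c')$ be $1$ if $j$ is an order with $c$ above $c'$, $-1$ if it is any other order, and $0$ if $j$ is not an order.
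The block
\[
\Theta_c(\ve s,d)\;\equiv\;\exists\,\ve m\in\Moves(E_c,\ve s):\ \sum_{i,j}\ell_{ij}m_{ij}\le d\ \wedge\bigwedge_{c'\ne c}\ \sum_{i,j}\varepsilon_j(c,c')\,m_{ij}\ge1
\]
says that $c$ has score at most $d$.
Hence $\cs$ wins if and only if
\[
\exists\,d:\ \Theta_{\cs}(\ve s,d)\wedge\bigwedge_{c\ne\cs}\neg\Theta_c(\ve s,d-1).
\]

\heading{Run time}
The instance is built in time $2^{|C|^{O(1)}}L^{O(1)}$ and has $k=r=|C|$.
For Dodgson we take $\Delta=|C|$, so $K=2^{O(|C|\log|C|)}$.
For Young we take $\Delta=1$.
The menu of an order then depends only on the set of candidates above $c$, so $\mu\le2^{|C|-1}+1$ and $K\le10^{|C|}$.
Theorem~\ref{thm:main}(b) gives both bounds.
\end{proof}

The swap costs entered this proof only through the arcs of $E_0$.
Changing these arcs gives the following.

\begin{corollary}
The bounds of Theorem~\ref{thm:upper} hold whenever each group of voters has its own set of permitted outcomes, among the $|C|!$ orders and absence, and its own price per voter for each of them.
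This covers \textsc{\$Bribery}, \textsc{Shift Bribery}, \textsc{Possible Winner}, and priced constructive control by adding or deleting voters.
\end{corollary}

\section{Double-Exponential Lower Bounds}
We turn to Theorem~\ref{thm:lower}.
With unit costs and few candidates, no swap can be made expensive.
We instead choose the budget so that all of it must be spent on improving one margin of $\cs$.
The briber is left to decide in which votes to do this.
That decision determines whether a rival $c$ can become a Condorcet winner by using just four voters.

\subsection{Encoding a Hypergraph With Few Candidates}
Let $Y_1,Y_2,Y_3$ be disjoint sets of vertices with union $Y$, and let $T\subseteq Y_1\times Y_2\times Y_3$ be a non-empty set of triples.
A set of vertices is a \emph{hitting set} if it meets every triple, and \emph{independent} if it contains no triple.

Given $\kappa\in[0,|Y|]$, it is \NP-hard to decide whether there is a hitting set of size $\kappa$.
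To see this, take a \textsc{Vertex Cover} instance and subdivide every edge twice.
This raises the optimum by the number of original edges~\cite{Pol74}.
Put the original vertices into $Y_1$, and the two new vertices of each edge into $Y_2$ and $Y_3$.
Then complete every edge of the new graph to a triple by a private vertex from the missing class, which does not change the optimum.
By taking complements, it is also \NP-hard to decide whether there is an independent set of size $\kappa$.

Let $\ell=\lceil\log_2|Y|\rceil$.
The set $U$ consists of four disjoint \emph{groups} $G_0,\dots,G_3$ of three \emph{markers} each, and of the \emph{code elements} $[3]\times[\ell]\times\{0,1\}$.
Thus $|U|=6\ell+12$.
Give the vertices distinct $\ell$-bit strings.
For $v\in Y_i$ with string $b_1\dots b_\ell$, and for $e=(v_1,v_2,v_3)\in T$, put
\[
\code(v)=\{(i,j,b_j):j\in[\ell]\},\qquad S_v=G_i\cup\code(v),\qquad S_e=U\setminus(S_{v_1}\cup S_{v_2}\cup S_{v_3}).
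\]
Each set $S_v$ or $S_e$ contains one group and avoids the other three.

\begin{lemma}\label{lem:sets}
Four of these sets are pairwise disjoint if and only if they are $S_e,S_{v_1},S_{v_2},S_{v_3}$ for some $e=(v_1,v_2,v_3)\in T$.
In that case they partition $U$.
\end{lemma}
\begin{proof}
Four pairwise disjoint sets contain different groups.
So they are $S_e$ for some $e=(v_1,v_2,v_3)$, and $S_{v_i'}$ with $v'_i\in Y_i$ for $i\in[3]$.
Disjointness from $S_e$ gives $\code(v_i')\subseteq\code(v_i)$, hence $v'_i=v_i$.
The other claims follow from the definition of $S_e$.
\end{proof}

We need to fix all margins using votes of a restricted shape.
For a sequence $\beta$ of candidates, a \emph{$\beta$-pair} consists of two orders $P\,\beta\,R$ and $\overleftarrow{R}\,\beta\,\overleftarrow{P}$, where the arrow denotes reversal.
It raises $\mg(a,b)$ by $2$ whenever $a$ precedes $b$ in $\beta$.
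It does not affect two candidates who are not both in $\beta$.

\begin{lemma}\label{lem:pad}
Let $\mathcal H$ be a set of orders.
Suppose that for all distinct $a,b\in C$ we can construct in polynomial time, within $\mathcal H$, either an $(a,b)$-pair, or an $(a,y,b)$-pair, a $(y,a)$-pair and a $(b,y)$-pair for some $y$.
Then any election can be extended by votes from $\mathcal H$ so that it has any prescribed odd margins.
This takes time polynomial in the size of the election and the largest prescribed margin.
\end{lemma}
\begin{proof}
Add one vote if necessary to make the number of voters, and hence every margin, odd.
The three pairs in the second option together act like one $(a,b)$-pair.
So each $\mg(a,b)=-\mg(b,a)$ can be raised or lowered in steps of $2$, independently of the others.
\end{proof}

Each construction below has one \emph{gadget voter} for each vertex and each triple.
All other voters are \emph{padding voters}, with orders from a set $\mathcal H$.
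A set that appears inside an order is listed arbitrarily unless we say otherwise.

\subsection{The Dodgson Rule}
Let $C=U\cup\{\cs,c,q_1,q_2\}$ and $\lambda=|U|+1$.
The gadget votes are
\[
(U\setminus S_v)\ q_1\ q_2\ S_v\ c\ \cs\quad(v\in Y),\qquad\qquad
\cs\ (U\setminus S_e)\ q_1\ q_2\ S_e\ c\quad(e\in T).
\]
Fix two markers in each group, its \emph{top} and its \emph{bottom}.
We list each set $S_v$ or $S_e$ starting with the top and ending with the bottom of its group.

Let $\mathcal H$ be the set of orders in which no element of $U$ is directly above $c$.
It satisfies the hypothesis of Lemma~\ref{lem:pad}.
Indeed, for $\beta=(a,b)$ pick $q\in\{\cs,q_1,q_2\}$ outside $\beta$.
If $c\notin\beta$, take $P=(c,q)$.
If $a=c$, take $P$ empty and start $R$ with $q$.
If $b=c$ and $a\notin U$, any $\beta$-pair works.
If $b=c$ and $a\in U$, use the second option with $y=q_1$.

For each $a\in\{\cs,q_1,q_2\}$ and each $b\ne a$, add $\lambda+2\kappa$ \emph{reserve} votes from $\mathcal H$ with $b$ directly above $a$.
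If $\mg(b,a)=2j-1>0$, we say that $a$ has \emph{deficit} $j$ against $b$.
By Lemma~\ref{lem:pad}, add votes from $\mathcal H$ so that the deficits are as follows.
\begin{itemize}
\item $\cs$ has deficit $\lambda+\kappa$ against $c$, and $c$ has deficit $1$ against each $u\in U$.
\item $q_1$ has deficit $1$ against $\cs$ and $\lambda-1$ against $c$.
\item $q_2$ has deficit $1$ against each of $\cs$ and $q_1$, and $\lambda-2$ against $c$.
\item Each $u\in U$ has deficit $\lambda$ against $\cs$ and $1$ against each of $q_1$ and $q_2$. Margins within $U$ are $\pm1$.
\end{itemize}
The total deficit is $\lambda+\kappa$ for $\cs$, $\lambda-1$ for $c$, $\lambda$ for $q_1$ and $q_2$, and at least $\lambda$ for each $u\in U$.
A swap changes only two totals.
That of the lifted candidate falls by at most $1$, and that of the lowered candidate rises by at most $1$.
In particular, a Dodgson score is at least the total deficit.

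\begin{lemma}\label{lem:dodgson}
At most $\kappa$ swaps can make $\cs$ a Dodgson winner if and only if there is a hitting set of size $\kappa$.
\end{lemma}
\begin{proof}
Given a hitting set of size $\kappa$, lift $\cs$ over $c$ in the votes of its vertices.
Now $\cs$ has total deficit $\lambda$, and the reserve votes show that its score is $\lambda$.
Every other candidate except $c$ has total deficit at least $\lambda$.

Suppose that $c$ has score at most $\lambda-1=|U|$.
Then every swap used must reduce its total deficit.
So every swap lifts $c$ over an element of $U$, and each element is passed exactly once.
No such swap is available in a padding vote or in a bribed vote.
In any other gadget vote, $c$ can pass only a final segment of the set $S_v$ or $S_e$, because $q_2$ stands directly above that set.
The top of $G_i$ must be passed somewhere, and in that vote $c$ passes a whole set containing $G_i$.
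This gives four unbribed gadget voters with pairwise disjoint sets.
By Lemma~\ref{lem:sets}, some triple avoids the hitting set, a contradiction.
Hence $\cs$ wins.

Conversely, suppose that $\cs$ wins after at most $\kappa$ swaps.
Let $\eta$ of them lift $\cs$ over $c$, and let $d_i$ of them lower $q_i$.
Then $\eta+d_1+d_2\le\kappa$.
The score of $\cs$ is at least $\lambda+\kappa-\eta$.
The total deficit of $q_i$ is at most $\lambda+d_i\le\lambda+\kappa$.
At least $\lambda+\kappa$ reserve votes of each kind are untouched, so the score of $q_i$ is at most $\lambda+d_i$.
As $\cs$ wins, $d_i\ge\kappa-\eta$ for both $i$.
Thus $\eta+2(\kappa-\eta)\le\kappa$, which forces $\eta=\kappa$.
So every swap lifts $\cs$ over $c$, and no triple voter is bribed.

Suppose that some triple has no bribed vertex voter.
In its four gadget votes, lift $c$ through the four sets of Lemma~\ref{lem:sets}.
This takes $\lambda-1$ swaps and makes $c$ beat all of $U$, while $c$ still beats $\cs$, $q_1$ and $q_2$.
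But the score of $\cs$ is at least $\lambda$, a contradiction.
So the bribed vertices form a hitting set, which we can extend to size $\kappa$.
\end{proof}

\subsection{The Young Rule}
Here a bribed voter becomes more useful to $c$, so we reduce from the independent set problem.
Let $C=U\cup\{\cs,c,z,q_1,q_2,q_3\}$.
The gadget votes are
\[
q_1\,q_2\,q_3\ (U\setminus S_v)\ z\ c\ \cs\ S_v\quad(v\in Y),\qquad\qquad
q_1\,q_2\,q_3\ (U\setminus S_e)\ c\ \cs\ z\ S_e\quad(e\in T).
\]
Let $\mathcal H$ be the set of orders such that
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item every group has a marker below $c$, and
\item if $z$ is above $\cs$, then some element of $U$ lies between them.
\end{enumerate}

To check the hypothesis of Lemma~\ref{lem:pad}, let $\beta$ be any pair $(a,b)\ne(z,\cs)$, or let $\beta=(z,y,\cs)$ for a code element $y$.
Treat $\beta$ as one item and every other candidate as an item of its own.
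The two orders of a $\beta$-pair list the items in opposite directions.
Choose one marker outside $\beta$ from each group.
Put these four markers after the item containing $c$, and all other items before it.
That item contains at most one marker, so every group has a marker on each side, and both orders satisfy (H1).
If $z$ and $\cs$ are in the same item, (H2) already holds.
Otherwise, move a code element outside $\beta$ to a position between their items.

For each $a\in\{\cs,q_1,q_2,q_3\}$, add $6\kappa+6$ \emph{reserve} votes that begin with $c\ z\ U$ and end with $a$.
They belong to $\mathcal H$.
By Lemma~\ref{lem:pad}, add votes from $\mathcal H$ so that, for all $u\in U$ and $i\in[3]$,
\begin{gather*}
\mg(z,\cs)=2\kappa+5,\qquad\mg(c,\cs)=2\kappa-1,\qquad\mg(c,u)=-1,\\
\mg(\cs,u)=\mg(c,z)=\mg(c,q_i)=5,
\end{gather*}
and the margins of all remaining pairs are $\pm1$.

Deleting a voter changes every margin by $1$.
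Hence the Young score of a candidate $a$ who is not a Condorcet winner is at least $1+\max_{b\neq a}\mg(b,a)$.
Equality holds if that many voters rank $a$ last.

\begin{lemma}\label{lem:young}
At most $2\kappa$ swaps can make $\cs$ a Young winner if and only if there is an independent set of size $\kappa$.
\end{lemma}
\begin{proof}
Given an independent set $I$ of size $\kappa$, lift $\cs$ over $c$ and $z$ in the votes of its vertices.
Now $\mg(z,\cs)=5$ and $\mg(c,\cs)=-1$.
By the reserve votes, $\cs$ has score $6$.
Every other candidate except $c$ loses some contest by $5$, and so has score at least $6$.

Suppose that deleting $t\le5$ voters makes $c$ a Condorcet winner.
For $a\in U\cup\{\cs\}$, let $t_a$ of these voters rank $a$ below $c$.
Then $-1+t-2t_a\ge1$, so $t\ge2$ and $t_a\le1$.
Every voter ranks some marker below $c$, so some $t_a$ equals $1$, and $t\ge4$.
Take four deleted voters.
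The subsets of $U\cup\{\cs\}$ that they rank below $c$ are pairwise disjoint.
For a padding voter this subset meets every group, and for a gadget voter it contains a group.
So the four voters are all of the same kind.
They cannot all be padding voters, since $|G_0|=3$.
By Lemma~\ref{lem:sets}, they are the voters of a triple and of its three vertices.
The triple voter ranks $\cs$ below $c$, so the three vertex voters do not.
They were therefore bribed, and $I$ contains a triple.
This contradiction shows that $\cs$ wins.

Conversely, suppose that $\cs$ wins after at most $2\kappa$ swaps.
Let $d_i$ swaps lower $q_i$.
Let $\eta$ be the number of votes in which $z$ was above $\cs$ and now is below it.
In each of these votes, fix a candidate $a$ that stood between $z$ and $\cs$: take $a=c$ in a vertex vote, and $a\in U$ in a padding vote.
The vote underwent a swap of $\cs$ over $z$, and also a swap of $a$ over $z$ or of $\cs$ over $a$.
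Neither swap lowers any $q_i$, so
\[
2\eta+d_1+d_2+d_3\le2\kappa .
\]
The score of $\cs$ is at least $6+2(\kappa-\eta)$.
No candidate beats $q_i$ by more than $5+2d_i$, and at least $4\kappa+6\ge6+2d_i$ untouched reserve votes rank $q_i$ last.
So the score of $q_i$ is at most $6+2d_i$.
As $\cs$ wins, $d_i\ge\kappa-\eta$ for all three $i$.
Thus $2\eta+3(\kappa-\eta)\le2\kappa$, which forces $\eta=\kappa$.

The bribery therefore consists of exactly the two swaps above in each of $\kappa$ votes.
In particular, every swap involving $c$ occurs in a vertex vote, and it lifts $c$ over $z$ or $\cs$ over $c$.
Let $I_0$ be the set of vertices whose voters now rank $\cs$ above $c$, and put $\delta=\kappa-|I_0|\ge0$.
Then $\mg(c,\cs)=2\delta-1$.
Add any $\delta$ further vertices to $I_0$ to obtain a set $I$ of size $\kappa$.

Suppose that $I$ contains a triple, and delete the four corresponding gadget voters.
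Each $u\in U$ is below $c$ in exactly one of their votes, so $\mg(c,u)$ becomes $-1+4-2=1$.
At most $1+\delta$ of them rank $\cs$ below $c$, so $\mg(c,\cs)$ becomes at least $2\delta-1+4-2(1+\delta)=1$.
The margins of $c$ against $z$ and the $q_i$ remain at least $5-4=1$.
So $c$ has score at most $4$, whereas $\cs$ has score at least $6$.
This contradiction shows that $I$ is independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both elections are built in polynomial time.
They have $O(\log|Y|)$ candidates and at least $|Y|$ voters.
Lemmas~\ref{lem:dodgson} and~\ref{lem:young} thus give the claimed \NP-hardness.
Starting from a 3-SAT instance with $N$ variables, we obtain $|C|=O(\log N)$ and $|V|=N^{O(1)}$.
An algorithm with run time $2^{2^{o(|C|)}}|V|^{O(1)}$ would decide this instance in time $2^{N^{o(1)}}$, contradicting ETH.
\end{proof}

\subsection{The Coefficients of Move Variables}
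\begin{proposition}\label{prop:delta}
Fix $d\ge1$.
\textsc{Minimum Move} with $k=1$, $n=0$, $r=4d+6$ and all numbers in unary is \NP-hard.
Unless ETH fails, it cannot be solved in time $2^{o(\Delta^d)}L^{O(1)}$.
\end{proposition}
\begin{proof}
Take a graph with $N$ vertices and orient its edges.
Let $\Delta=\lceil N^{1/d}\rceil$ and give the vertices distinct labels in $[\Delta]^d$.
Each vertex and each edge is a type with one person.
There are four more types, initially empty: \emph{removed}, \emph{tail}, \emph{head} and \emph{edge}.
The graph $E_0$ has all loops at cost $0$, and an arc of cost $1$ from each vertex to \emph{removed}.

In the block $\Theta$, everyone may stay.
In addition, a person of a vertex type may move to \emph{tail} or \emph{head}, and a person of an edge type may move to \emph{edge}.
Three equations say that exactly one person moves to each of these three types.
Another $2d$ equations, with coefficients in $[-\Delta,\Delta]$, say that the two chosen vertices have the labels of the tail and the head of the chosen edge.
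These are $4d+6$ inequalities in all.
The condition $\neg\Theta$ holds if and only if the removed vertices form a vertex cover.
Since $\Delta^d=O(N)$, both claims follow.
\end{proof}

\section{Discussion}
Two questions remain.
The first is the exact top exponent for Dodgson-\textsc{Swap Bribery}, which under ETH lies between $\Omega(|C|)$ and $O(|C|\log|C|)$.
A Young menu depends only on the set of candidates above $c$, while a Dodgson menu depends on their order as well.
Our algorithm pays for this order, and our reduction makes almost no use of it.
Closing the gap calls for smaller certificates or for a reduction that stores information in the orders themselves.

The second concerns prices inside the winning condition.
Theorem~\ref{thm:main} allows arbitrary costs for the first move, but an adversary's costs are coefficients of a block and count towards $\Delta$.
Proposition~\ref{prop:delta} rules out large coefficients in general.
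It does not cover the case where they occur only in the adversary's budget inequality, and our certificates do not cover that case either.

\end{document}
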